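# Optimal dependence on costs and curvature in multiclass selective sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling for cost-sensitive prediction with $K$ classes, when the labels follow a generalized linear model in dimension $d$. The bounds of Agarwal (2013) scale with $\psi d$ for the regret and $\psi d^2K$ for the number of queries, where $\psi$ combines the variation of the costs with the condition number of the link. We show that for smooth links the governing quantity is $d\min\{K,\sqrt\psi\}$. Up to logarithms and lower-order terms, it is the optimal coefficient of the regret, even against an adaptive adversary. On oblivious sequences it is also the optimal coefficient of the label complexity, and one polynomial-time algorithm attains both. For the linear and bounded logistic models, the coefficient on such sequences drops to $d$ for every cost matrix. We also prove that the square root cannot be obtained without smoothness.

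## 1. Introduction

In selective sampling, a learner predicts the labels of a stream of points and chooses which labels to pay for. The binary problem has an extensive theory (Cesa-Bianchi et al., 2009; Dekel et al., 2012). Less is settled when there are $K$ classes and mistakes are priced by a cost matrix $C$. For labels from a generalized linear model (GLM), Agarwal (2013, Theorem 2) bounded the regret $R_T$ and the number of queries $N_T$, for every $\epsilon>0$, by

$$R_T=\widetilde O\Big(\epsilon T_\epsilon+\frac{\psi d}{\epsilon}\Big),\qquad N_T=\widetilde O\Big(T_\epsilon+\frac{\psi d^2K}{\epsilon^2}\Big).\tag{1}$$

Here $T_\epsilon$ counts the points of margin at most $\epsilon$, and $\psi=\sigma^2\kappa^2$. The cost variation $\sigma^2$ can be of order $K$, and the condition number $\kappa$ of the logistic link is exponential in the range of the scores. That paper asked for the optimal scaling in $d$ and $K$, and suspected that the price of a large $\sigma^2$ cannot be avoided.

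Later work has not determined these rates. Sekhari et al. (2023) extended (1) to general function classes under 0/1 costs, but their bounds retain the factor $\kappa^2$. Krishnamurthy et al. (2017) handle general costs for i.i.d. data, with a different kind of query. Gentile et al. (2022) obtain label complexity linear in $d$ for binary, pool-based linear models, and a milder curvature dependence for binary logistic models. In logistic and multinomial logistic bandits, the inverse curvature has been moved to lower-order terms using properties of that particular link (Faury et al., 2020; Zhang & Sugiyama, 2023; Boudart et al., 2025).

In this paper we treat general links and general cost matrices. The table summarizes our results for links with a Lipschitz Hessian. It omits logarithms, and additive terms that are free of $\epsilon$.

| | Sequence | Regret beyond $\epsilon T_\epsilon$ | Queries beyond $T_\epsilon$ |
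|---|---|---|---|
| Agarwal (2013) | adaptive | $\psi d/\epsilon$ | $K\psi\,d^2/\epsilon^2$ |
| Theorem 1 | adaptive | $\min\{K,\sqrt\psi\}\,d/\epsilon$ | $\min\{K^2,\psi\}\,d^2/\epsilon^2$ |
| Theorem 2 | oblivious | $\min\{K,\sqrt\psi\}\,d/\epsilon$ | $\min\{K,\sqrt\psi\}\,d/\epsilon^2$ |
| Theorem 3 (lower bound) | i.i.d. | $\min\{K,\sqrt\psi\}\,d/\epsilon$ | $\min\{K,\sqrt\psi\}\,d/\epsilon^2$ |

The full form of Theorem 1 needs only the assumptions behind (1) and is never worse than (1), up to logarithms. The gain comes from estimating expected costs directly. An error in the weights affects a given cost along only one direction, while a label has bounded total variance over all directions. Our main technical tool is a potential inequality (Lemma 1) that turns this observation into a factor $\sqrt\psi$.

Section 2 gives the setup, Section 3 the algorithms and Section 4 the results. Complete proofs follow in the supplement.

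## 2. Setup and assumptions

### 2.1. Generalized linear models

Labels are standard basis vectors of $\mathbb R^K$. On round $t\le T$ the learner sees $x_t\in\mathcal X\subseteq\mathbb R^d$, predicts a class $\hat y_t$, and decides whether to query the label $y_t$. Conditionally on everything that precedes it, $y_t$ has mean

$$p_t^*=p(W^*x_t),\qquad p=\nabla\Phi .$$

The unknown $W^*$ lies in a closed convex set $\mathcal W\subseteq\mathbb R^{K\times d}$. All scores $Wx$ with $W\in\mathcal W$ and $x\in\mathcal X$ lie in a convex set $S$, which $p$ maps to probability vectors. The set $S$ is contained in a subspace $E$, such as $\{z:z_K=0\}$ or $\mathbf 1^\perp$.

The sequence is *adaptive* if $x_t$ may depend on $W^*$ and on all earlier rounds. It is *oblivious* if it is fixed in advance, which covers i.i.d. sequences by conditioning.

**Assumption 1.** For all $z,z'\in S$, we have $\langle p(z)-p(z'),z-z'\rangle\ge\gamma_\ell\|z-z'\|^2$ and $\|p(z)-p(z')\|\le\gamma_u\|z-z'\|$, where $\gamma_\ell>0$.

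**Assumption 2.** We have $\|x\|\le R$ on $\mathcal X$ and $\|W\|_F\le B$ on $\mathcal W$.

These are Assumptions 1–3 of Agarwal (2013), in the form used in the proofs there. We write $\kappa=\gamma_u/\gamma_\ell$.

Two further parameters describe the link. Suppose that $\Phi$ is twice continuously differentiable and $S$ has nonempty interior in $E$. Put $H(z)=\nabla^2\Phi(z)\Pi_E$, where $\Pi_E$ is the orthogonal projection onto $E$. Then $H(z)^\top\mathbf 1=0$, and $\gamma_\ell\|h\|\le\|H(z)h\|\le\gamma_u\|h\|$ for $h\in E$. Let $L$ satisfy

$$\|p(z')-p(z)-H(z)(z'-z)\|\le L\|z'-z\|^2\qquad(z,z'\in S),\tag{2}$$

and put $\lambda=L/\gamma_\ell^2$. Let $\chi\ge1$ be such that, for all $z,z'\in S$ and $c\in[0,1]^K$, the equation $H(z')^\top a=H(z)^\top c$ has a solution with $\|a\|_\infty\le\chi$. If $H$ or $L$ does not exist, we set $\lambda=\chi=\infty$. We call the link *smooth* if $\lambda<\infty$.

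Replacing $W$, $x$ and $p(z)$ by $W/B$, $\gamma_\ell Bx$ and $p(z/\gamma_\ell)$ changes neither the labels nor $\kappa,\lambda,\chi$. In the algorithms and upper bounds we therefore take $\gamma_\ell=B=1$ and $R\ge1$.

### 2.2. Two examples

Both examples use centered scores, so $E=\mathbf 1^\perp$.

**Example 1 (Multiclass logistic model).** Let $\Phi(z)=\log\sum_je^{z_j}$ and $S=\{z\in E:\max_jz_j-\min_jz_j\le\beta\}$. All probabilities lie in $[e^{-\beta}/K,e^{\beta}/K]$, and the two endpoints serve as $\gamma_\ell$ and $\gamma_u$. Third derivatives of $\Phi$ are third central moments, which gives $L\le\gamma_u$. Finally, $a_j=(c_j-c^\top p(z))\,p_j(z)/p_j(z')$ solves the equation defining $\chi$. So we may take $\kappa=\chi=e^{2\beta}$.

**Example 2 (Multiclass linear model).** For $p(z)=z+\mathbf 1/K$ we have $\kappa=\chi=1$ and $\lambda=0$.

### 2.3. Cost-sensitive prediction

The cost matrix has nonnegative entries and a zero diagonal, and is scaled so that its largest entry is $1$. Predicting $i$ costs $c_i^\top y_t$, where $c_i$ is the $i$th column. If several columns coincide, we admit only one of them as a prediction, which can only decrease $T_\epsilon$. Define

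$$f_t(i)=c_i^\top p_t^*,\qquad g_t(i)=f_t(i)-\min_jf_t(j),\qquad R_T=\sum_{t\le T}g_t(\hat y_t).$$

The *margin* of round $t$ is the second smallest of the numbers $g_t(i)$. We let $T_\epsilon$ be the number of rounds with margin at most $\epsilon$.

Let $\sigma=\max_i\|\Pi_{\mathbf 1^\perp}c_i\|$ and $\psi=\sigma^2\kappa^2$. Then $1/2\le\sigma^2\le K/4$. Differences of probability vectors are orthogonal to $\mathbf 1$, so in our normalization

$$|c_i^\top(p(z)-p(z'))|\le\sqrt\psi\,\|z-z'\|,\qquad\|H(z)^\top c_i\|\le\sqrt\psi .\tag{3}$$

## 3. Selective sampling by estimating costs

### 3.1. Algorithm

A *cost estimator with tolerance $\tau$* receives points one at a time. On each point it either asks for the label or returns numbers $\hat f(i)$ that are meant to be within $\tau$ of all the expected costs. Algorithm 1 chains such estimators and keeps their labels separate. This layering is due to Auer (2002), and Gentile et al. (2022) use a similar scheme for pools.

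> **Algorithm 1.** Let $J=\lceil\log_2T\rceil$, and let $\mathsf E_j$ be a cost estimator with tolerance $\tau_j=2^{-j}$. On round $t$, initialize $\hat y_t$ arbitrarily. For $j=1,\dots,J$:
>
> 1. Pass $x_t$ to $\mathsf E_j$. If it asks for the label, exit the loop.
> 2. Let $\hat y_t$ minimize the returned $\hat f$. If $\hat f(i)>\hat f(\hat y_t)+2\tau_j$ for all $i\ne\hat y_t$, exit the loop.
>
> Predict $\hat y_t$. If an estimator asked for $y_t$, query it and give it to that estimator only.

### 3.2. Query functions

Fix $T\ge3$ and $0<\delta<1/e$, and set

$$\ell=1+\log(1+TK\kappa^2R^2),\qquad\theta^2=4+2d\ell+2\log\tfrac1\delta,\qquad D=d\min\{K,\sqrt\psi,\chi^2\},\qquad P=12\ell D .$$

Write $\|W\|_M^2=\operatorname{tr}(WMW^\top)$, and let $\mathrm{Proj}_M$ be the projection onto $\mathcal W$ in this norm. A *Newton learner* starts from $M=I$ and a fixed $W\in\mathcal W$. It processes an example $(x,y)$ by an online Newton step (cf. Hazan et al., 2007; Gentile & Orabona, 2012):

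$$M^+=M+xx^\top,\qquad W^+=\mathrm{Proj}_{M^+}\big(W-(p(Wx)-y)x^\top(M^+)^{-1}\big).\tag{4}$$

Our estimator uses a Newton learner to decide where to linearize the link, much as warm-up phases do in logistic bandits (Jun et al., 2021). Separately, it stores examples $(x_s,z_s,y_s)$, where $z_s$ is the Newton learner's score for $x_s$. Put $H_s=H(z_s)$ and $Q_s=\operatorname{diag}(p(z_s)+\mathbf 1/K)$. For $G\in\mathbb R^{K\times d}$, define

$$V(G)=\min_{a_s\in\mathbb R^K}\ \Big\|G-\sum_sH_s^\top a_sx_s^\top\Big\|_F^2+\sum_sa_s^\top Q_sa_s .\tag{5}$$

The two terms measure the squared bias and the variance of a linear estimate of $\langle G,W^*\rangle$. Let $F$ be the operator $FY=Y+\sum_sH_s^\top Q_s^{-1}H_sYx_sx_s^\top$, and let $Y=F^{-1}G$. The first-order conditions for (5) give

$$a_s=Q_s^{-1}H_sYx_s,\qquad G-\sum_sH_s^\top a_sx_s^\top=Y,\qquad V(G)=\langle G,F^{-1}G\rangle .\tag{6}$$

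The estimator has a coarse mode, with $r=\tau/\sqrt\psi$, and a fine mode, with

$$r^{-2}=\kappa^2K^2+4\lambda\sqrt{KP}/\tau,\qquad v=\tau^2/(256\Lambda),\qquad b=\sqrt{v/\Lambda}.$$

Here $\Lambda$ is either $\Lambda_{\rm obl}=\log(2TK/\delta)$ or $\Lambda_{\rm ad}=\log(2/\delta)+dK\log(1+2TK\kappa R)$. We write $[u]_b$ for $u$ clipped to $[-b,b]$.

> **Algorithm 2 (cost estimator).** Maintain a Newton learner $(W,M)$. On input $x$:
>
> 1. If $\theta\|x\|_{M^{-1}}>r$, ask for the label, apply (4) and stop.
> 2. Set $z=Wx$. In coarse mode, return $\hat f(i)=c_i^\top p(z)$.
> 3. Set $G_i=H(z)^\top c_ix^\top$. If $\max_iV(G_i)>v$, ask for the label $y$, store $(x,z,y)$ and stop.
> 4. For each $i$, with $(a_s)$ the minimizer for $G_i$, return
> $$\hat f(i)=c_i^\top\big(p(z)-H(z)z\big)+\sum_s\Big([a_s^\top y_s]_b-a_s^\top\big(p(z_s)-H_sz_s\big)\Big).$$

Each $\mathsf E_j$ uses the mode with the smaller query bound in Proposition 2 below. If $\lambda=\infty$, this is the coarse mode. The running time is polynomial, given evaluations of $p$ and $H$ and projections onto $\mathcal W$.

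### 3.3. Predicting on adaptive sequences

For the best regret on adaptive sequences, we keep the queries of Algorithm 1 and replace its predictions on queried rounds. We aggregate three families of experts, which run on the queried rounds only. Each expert holds a matrix $W$ and recommends a minimizer of $c_i^\top p(Wx_t)$, with a fixed tie-breaking rule.

1. There is one expert for each $W$ in a minimal $1/(TR\sqrt\psi)$-net of $\mathcal W$ in Frobenius norm.
2. There is one plain Newton learner.
3. If $\lambda<\infty$, there is one Newton learner for each list of at most $\theta^2\sqrt\psi$ triples $(t,i,s)\in[T]\times[K]\times\{\pm1\}$. Before recommending on round $t$ with $x_t\ne0$, it applies, for each listed triple $(t,i,s)$ in order, the *repair*

$$W\leftarrow\mathrm{Proj}_M\Big(W-s\,\psi^{-3/4}\,\frac{H(Wx_t)^\top c_i\,x_t^\top M^{-1}}{\|x_t\|_{M^{-1}}}\Big).\tag{7}$$

Enumerating repair lists is an idea of Jin (2026) for linear bandits, in the spirit of Ben-David et al. (2009). Here the repairs follow the local gradient of a cost.

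The prior $\pi$ gives equal mass to the families and is uniform within each. The aggregation rule is the product rule of Koolen & van Erven (2015).

> **Algorithm 3.** Start with weights $w(e,\eta)=\pi(e)/(J+1)$ for each expert $e$ and each $\eta\in\{2^{-2},\dots,2^{-J-2}\}$. On a queried round $t$, draw $e$ with probability $\pi_t(e)\propto\sum_\eta\eta\,w(e,\eta)$ and predict its recommendation $i_t(e)$. Then multiply each $w(e,\eta)$ by $1+\eta r_t(e)$, where
> $$r_t(e)=\sum_{e'}\pi_t(e')\big(c_{i_t(e')}-c_{i_t(e)}\big)^\top y_t .$$

## 4. Main results and their consequences

### 4.1. Regret and label complexity

The notation $\widetilde O$ hides constants and powers of $\log(TdK\kappa R/\delta)$. Define

$$\Gamma=d^2K^2\kappa^2+d^4K\lambda^2,$$

which depends on neither $\epsilon$ nor $T$. Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Adaptive sequences).** *Let $\lambda\in[0,\infty]$. Run Algorithm 1 with $\Lambda=\Lambda_{\rm ad}$, predicting by Algorithm 3 on queried rounds. For any adaptive sequence, with probability $1-O(\delta\log T)$, for all $\epsilon\in(0,1]$,*

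$$R_T=\widetilde O\Big(\epsilon T_\epsilon+d\min\Big\{\frac K\epsilon,\ \frac\psi\epsilon,\ \frac{\sqrt\psi}\epsilon+\sigma\lambda\Big\}\Big),\qquad N_T\le T_\epsilon+\widetilde O\Big(\min\Big\{\frac{\psi d^2}{\epsilon^2},\ \frac{K^2d^2}{\epsilon^2}+\Gamma\Big\}\Big).$$

**Theorem 2 (Oblivious sequences).** *Let $\lambda<\infty$, and run Algorithm 1 with $\Lambda=\Lambda_{\rm obl}$. For any oblivious sequence, with probability $1-O(\delta\log T)$, for all $\epsilon\in(0,1]$,*

$$R_T\le\epsilon T_\epsilon+\widetilde O\Big(\frac D\epsilon+\Gamma\Big),\qquad N_T\le T_\epsilon+\widetilde O\Big(\min\Big\{\frac{\psi d^2}{\epsilon^2},\ \frac D{\epsilon^2}+\Gamma\Big\}\Big),$$

*where $D=d\min\{K,\sqrt\psi,\chi^2\}$.*

We make three remarks.

(a) The terms $dK/\epsilon$, $\psi d/\epsilon$ and $\psi d^2/\epsilon^2$ follow from standard covering and online regression arguments (cf. Sekhari et al., 2023). We include them so that Theorem 1 dominates (1) in every regime. The new content is in the other terms and in the lower bounds.

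(b) Algorithm 3 takes exponential time. Using only its plain Newton expert gives a polynomial-time method with the query bound of Theorem 1 and the regret bound in (1). Theorem 2 does not use Algorithm 3.

(c) The algorithms do not know $\epsilon$. Restarting at powers of two removes the need to know $T$, at the price of a logarithmic factor.

**Corollary 1 (Tsybakov noise).** *In Theorem 2, let the points be i.i.d. with $\mathbb P(\text{margin}\le\epsilon)\le c\epsilon^\alpha$ for all $\epsilon\le\epsilon_0$, where $\epsilon_0\le1$ and $c$ is a constant. If $(D/T)^{1/(2+\alpha)}\le\epsilon_0$, then with probability $1-O(\delta\log T)$,*

$$\frac{R_T}T=\widetilde O\Big(\Big(\frac DT\Big)^{\frac{1+\alpha}{2+\alpha}}+\frac\Gamma T\Big),\qquad N_T=\widetilde O\Big(T^{\frac2{2+\alpha}}D^{\frac\alpha{2+\alpha}}+\Gamma\Big).$$

This follows by taking $\epsilon=(D/T)^{1/(2+\alpha)}$ and using the Chernoff bound $T_\epsilon\le2cT\epsilon^\alpha+\log(1/\delta)$. In place of $D$, Corollary 1 of Agarwal (2013) has $\psi d$ in the first bound and $\psi d^2K$ in the second.

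### 4.2. Consequences for specific cost matrices

**0/1 costs.** Here $\sigma^2<1$. For smooth links, the factor $\kappa^2$ in the regret becomes $\min\{K,\kappa\}$. In Example 1, factors exponential in $\beta$ can therefore be confined to the additive term of the query bound, even on adaptive sequences.

**Block costs.** Two equal blocks give $\sigma^2=K/4$. When $\kappa=O(1)$, the leading terms in (1) are $Kd/\epsilon$ and $K^2d^2/\epsilon^2$. For every smooth link, Theorem 2 reduces them to $\sqrt Kd/\epsilon$ and $\sqrt Kd/\epsilon^2$.

**Arbitrary costs.** In Example 2, and in Example 1 with $\beta=O(1)$, we have $D=O(d)$ and $\Gamma=O(d^4K^3)$. The leading terms of Theorem 2 are then $d/\epsilon$ and $d/\epsilon^2$ for every cost matrix, including block and tree costs.

### 4.3. Lower bounds

**Theorem 3.** *There is a constant $c>0$ with the following property. Fix $d\ge2$, $K\ge6$ and $\Psi\ge128$. For all sufficiently small $\epsilon>0$, there are a model with $\psi\le\Psi$ and $B,R\le2$, a prior on $W^*$, and an i.i.d. sequence with $T_\epsilon=0$, such that every learner satisfies*

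$$\mathbb ER_T\ge c\min\{\epsilon T,\ D_0/\epsilon\},\qquad\text{and}\qquad\mathbb EN_T\ge cD_0/\epsilon^2\ \text{ unless }\ \mathbb ER_T\ge\epsilon T/2 .$$

*This holds in each of the following two forms.*

*(a) $D_0=d\min\{K,\sqrt\Psi\}$, with one smooth link and one cost matrix that do not depend on $\epsilon$.*

*(b) $D_0=d\min\{K,\Psi\}$, with a link that depends on $\epsilon$ and has $d\sigma\lambda=O(D_0/\epsilon)$.*

In part (a), $\Gamma$ and $\sigma\lambda$ stay fixed as $\epsilon\to0$. Hence, as functions of $(d,K,\psi)$, the leading regret term of Theorem 1 and both leading terms of Theorem 2 are optimal up to logarithms.

Part (b) shows that the optimal regret coefficient under Assumptions 1 and 2 alone is $d\min\{K,\psi\}$. So the term $\sigma\lambda$ cannot be deleted from Theorem 1. The instances in (b) have $\kappa=3$, so the factor $\sigma^2$ is unavoidable when smoothness is not controlled.

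## 5. Discussion

We have determined the optimal leading regret for cost-sensitive selective sampling under GLMs, and the optimal leading label complexity for smooth links on oblivious sequences. Three questions remain. We have no matching lower bound for the query bound of Theorem 1. We do not know whether its regret can be achieved in polynomial time. Finally, we have not optimized $\Gamma$, which determines how small $\epsilon$ must be for the leading terms to dominate.

---

# Supplementary material

## A. Proofs of the upper bounds

We first analyze the Newton learner. We then bound the sum of the quantities $V$, which yields the guarantee for a single cost estimator. Theorem 2 follows by summing over the levels of Algorithm 1. Theorem 1 also needs an aggregation lemma and one good expert from each family.

We write $\mathbb E_t$ for expectation given the earlier rounds and $x_t$. We use two standard facts. The first is Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

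The second concerns at most $T$ points of $\mathcal X$, with $M_1=\mu I$, $\mu\ge1/(K\kappa^2)$ and $M_{s+1}=M_s+x_sx_s^\top$. For these,

$$\tfrac12\sum_s\min\{1,\|x_s\|^2_{M_s^{-1}}\}\le\sum_s\|x_s\|^2_{M_{s+1}^{-1}}\le d\log(1+TR^2/\mu)\le d\ell .\tag{8}$$

The first inequality follows from the Sherman–Morrison formula. The second is Lemma 11 of Hazan et al. (2007).

### A.1. Convergence of weight matrices

**Proposition 1.** *Run a Newton learner on rounds that are selected before their labels are drawn. Before each label is drawn, allow modifications of $W$ within $\mathcal W$ that do not increase $\|W-W^*\|_M^2$, and let $\Sigma$ be the total decrease they have caused. Let $\Delta_s=(W-W^*)x_s$ just before the update on round $s$. With probability at least $1-\delta$, at all times,*

$$\|W-W^*\|_M^2+\Sigma+\tfrac12\sum_s\|\Delta_s\|^2\le\theta^2,$$

*where the sum is over completed updates.*

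*Proof.* Let $\xi_s=y_s-p_s^*$. Projection does not increase the distance to $W^*$, and $\|p(Wx_s)-y_s\|^2\le2$. Expanding (4) and then using Assumption 1,

$$\begin{aligned}\|W^+-W^*\|^2_{M^+}-\|W-W^*\|_M^2&\le\|\Delta_s\|^2-2\langle p(Wx_s)-y_s,\Delta_s\rangle+2\|x_s\|^2_{(M^+)^{-1}}\\&\le-\|\Delta_s\|^2+2\langle\xi_s,\Delta_s\rangle+2\|x_s\|^2_{(M^+)^{-1}} .\end{aligned}$$

The variable $\langle y_s,\Delta_s\rangle$ ranges over an interval of length at most $\sqrt2\|\Delta_s\|$. Hoeffding's lemma gives $\mathbb E_se^{\langle\xi_s,\Delta_s\rangle}\le e^{\|\Delta_s\|^2/4}$. By Ville's inequality, with probability at least $1-\delta$, at all times

$$\sum_s\langle\xi_s,\Delta_s\rangle\le\tfrac14\sum_s\|\Delta_s\|^2+\log\tfrac1\delta .$$

Now sum the first display, use (8), and note that $\|W-W^*\|_M^2\le4$ initially. ∎

### A.2. A potential inequality

**Lemma 1.** *Let $\lambda<\infty$. Take any $x_t\in\mathcal X$, $z_t\in S$ and classes $i_t$, for $t\le n\le T$. Put $G_t=H_t^\top c_{i_t}x_t^\top$, and let $V_t$ be (5) formed from the indices $s<t$. Then*

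$$\sum_{t\le n}\min\{1,V_t(G_t)\}\le12\,\ell\,d\min\{K,\sqrt\psi,\chi^2\}=P .$$

*Proof.* Write $U=\sqrt\psi$ and $u_t=H_t^\top c_{i_t}$, so that $u_t\in E$ and $\|u_t\|\le U$. Note that $\operatorname{tr}Q_t=2$, $c_{i_t}^\top Q_tc_{i_t}\le2$ and $Q_t\succeq I/K$. Let $\mu=1/(K\kappa^2)$ and $M_t=\mu I+\sum_{s<t}x_sx_s^\top$. We denote by $G\otimes G$ the operator $Y\mapsto\langle G,Y\rangle G$.

*The bound with $K$.* By Cauchy–Schwarz,

$$\langle G_t,Y\rangle^2=(c_{i_t}^\top H_tYx_t)^2\le2\|Q_t^{-1/2}H_tYx_t\|^2 .$$

So the operators in (6) satisfy $F_{t+1}\succeq F_t+\frac12G_t\otimes G_t$. Hence

$$\log\det F_{t+1}-\log\det F_t\ge\log\big(1+\tfrac12V_t(G_t)\big)\ge\tfrac13\min\{1,V_t(G_t)\}.$$

Since $F_1=I$ and $\|F_{n+1}\|\le1+TK\kappa^2R^2$, the sum is at most $3dK\ell$.

*The bound with $\chi^2$.* Fix $t$. For $s<t$, choose $\alpha_s$ with $H_s^\top\alpha_s=u_t$ and $\|\alpha_s\|_\infty\le\chi$. Use $a_s=(x_s^\top M_t^{-1}x_t)\alpha_s$ in (5). The residual is $\mu u_tx_t^\top M_t^{-1}$. As $\mu\psi\le1$,

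$$V_t(G_t)\le\mu\|M_t^{-1}x_t\|^2+2\chi^2\sum_{s<t}(x_s^\top M_t^{-1}x_t)^2\le2\chi^2\|x_t\|^2_{M_t^{-1}} .$$

By (8), the sum is at most $4\chi^2d\ell$.

*The bound with $\sqrt\psi$.* Work in the space of $K\times d$ matrices with columns in $E$. Let

$$N_s=U(H_s^\top)^\dagger+c_{i_s}u_s^\top,$$

where $\dagger$ denotes the pseudoinverse. We have $H_s^\top(H_s^\top)^\dagger=\Pi_E$ and $\|(H_s^\top)^\dagger\|\le1$. Therefore

$$H_s^\top N_s=U\Pi_E+u_su_s^\top,\qquad\|Q_s^{1/2}N_s\|_F\le2\sqrt2\,U .\tag{9}$$

Define positive definite operators $A_t$ and $\Omega_t$ by

$$A_tY=UYM_t+\sum_{s<t}\langle G_s,Y\rangle G_s,\qquad\langle Y,\Omega_tY\rangle=U^2\mu^2\|Y\|_F^2+\sum_{s<t}\|Q_s^{1/2}N_sYx_s\|^2 .$$

Let $Y_t=A_t^{-1}G_t$, and use $a_s=N_sY_tx_s$ in (5). By (9),

$$\sum_{s<t}H_s^\top a_sx_s^\top=A_tY_t-U\mu Y_t=G_t-U\mu Y_t .$$

It follows that $V_t(G_t)\le\langle Y_t,\Omega_tY_t\rangle$.

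Consider the potential $\mathcal T_t=\operatorname{tr}(A_t^{-1}\Omega_t)\ge0$. It starts at $\mathcal T_1=U\mu d\dim E\le Ud$. Put $h_t=\langle G_t,Y_t\rangle$. Since $A_{t+1}\succeq A_t+G_t\otimes G_t$, the Sherman–Morrison formula gives

$$\operatorname{tr}(A_{t+1}^{-1}\Omega_t)\le\mathcal T_t-\frac{\langle Y_t,\Omega_tY_t\rangle}{1+h_t}\le\mathcal T_t-\frac{V_t(G_t)}{1+h_t}.$$

Each $A_t^{-1}$ is dominated by the operator $Y\mapsto U^{-1}YM_t^{-1}$. This gives $h_t\le U\|x_t\|^2_{M_t^{-1}}$ and, with (9),

$$\operatorname{tr}\big(A_{t+1}^{-1}(\Omega_{t+1}-\Omega_t)\big)\le U^{-1}\|Q_t^{1/2}N_t\|_F^2\,\|x_t\|^2_{M_{t+1}^{-1}}\le8U\|x_t\|^2_{M_{t+1}^{-1}} .$$

Add the last two displays, telescope, and apply (8). This yields

$$\sum_t\frac{V_t(G_t)}{1+h_t}\le Ud+8Ud\ell\le9Ud\ell .$$

Since $U\ge1/\sqrt2$, (8) also gives $\sum_th_t/(1+h_t)\le2\sqrt2\,Ud\ell$. Finally, $\min\{1,V\}\le(V+h)/(1+h)$ for all $V,h\ge0$. So the sum is at most $12Ud\ell$. ∎

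### A.3. Guarantee for the cost estimator

**Proposition 2.** *Let $\tau\le1/2$. Algorithm 2 makes at most $2d\ell\theta^2/r^2$ queries in coarse mode, and at most $2d\ell\theta^2/r^2+P/v$ in fine mode. The smaller of these bounds is*

$$n(\tau)=\widetilde O\big(\min\{\psi d^2/\tau^2,\ \Lambda D/\tau^2+\Gamma\}\big).$$

*With probability at least $1-2\delta$, all returned values are within $\tau$ of the expected costs. This holds for oblivious inputs if $\Lambda=\Lambda_{\rm obl}$, and for adaptive inputs if $\Lambda=\Lambda_{\rm ad}$.*

*Proof.* **Queries.** Since $r\le\theta$, each query in step 1 has $\min\{1,\|x\|^2_{M^{-1}}\}\ge r^2/\theta^2$. By (8) there are at most $2d\ell\theta^2/r^2$ of them. Each stored example has $V(G_i)>v$ for some $i$, and $v\le1$. By Lemma 1, the number $n$ of stored examples satisfies $nv\le P$. The fine mode thus makes

$$\widetilde O\big(d^2\kappa^2K^2+d^2\lambda\sqrt{KD}/\tau+\Lambda D/\tau^2\big)$$

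queries. The middle term is at most $D/\tau^2+d^4K\lambda^2$, which gives the formula for $n(\tau)$.

**Bias.** Work on the event of Proposition 1. Every point that passes step 1 has

$$\|z-W^*x\|\le\|W-W^*\|_M\|x\|_{M^{-1}}\le r .$$

By (3), this settles the coarse mode.

In fine mode $\kappa r\le1/K$, so $\operatorname{diag}(p_s^*)\preceq Q_s$. Let

$$\rho_s=p_s^*-p(z_s)-H_s(W^*x_s-z_s),$$

and define $\rho$ likewise for the current point. These vectors are orthogonal to $\mathbf 1$, and by (2) they have norm at most $\lambda r^2$. Fix $i$, and let $f(i)$ be its expected cost at the current point. Using (6),

$$\hat f(i)-f(i)=\underbrace{\sum_s\big([a_s^\top y_s]_b-a_s^\top p_s^*\big)}_{\Xi}-\langle Y,W^*\rangle+\sum_sa_s^\top\rho_s-c_i^\top\rho .$$

Step 4 is reached only if $\|Y\|_F^2+\sum_sa_s^\top Q_sa_s\le v$. Hence $|\langle Y,W^*\rangle|\le\sqrt v$. By Cauchy–Schwarz,

$$\Big|\sum_sa_s^\top\rho_s\Big|+|c_i^\top\rho|\le\big(\sqrt{vnK}+\sigma\big)\lambda r^2\le2\sqrt{KP}\,\lambda r^2\le\tau/2 .$$

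Since $8\sqrt{v\Lambda}=\tau/2$ and $\Lambda\ge1$, it remains to show that $|\Xi|\le7\sqrt{v\Lambda}$.

**Noise.** We argue in the manner of Catoni (2012). For every real $u$ we have $e^{[u]_1}\le1+u+u^2$. So any adapted sequence $X_s$ satisfies

$$\mathbb E_se^{\pm[X_s]_b/b}\le\exp\big(\pm\mathbb E_sX_s/b+\mathbb E_sX_s^2/b^2\big).$$

By Ville's inequality, with probability at least $1-2e^{-\Lambda}$, all partial sums obey

$$\Big|\sum_s\big([X_s]_b-\mathbb E_sX_s\big)\Big|\le\frac1b\sum_s\mathbb E_sX_s^2+b\Lambda .\tag{10}$$

Suppose first that the inputs are oblivious. The rounds queried in step 1 are determined by the inputs alone, so we may condition on all their labels. This fixes every $z$, the set of stored points and all weights $a_s$, because none of them depends on a stored label. The stored labels remain independent with their original laws. Apply (10) to $X_s=a_s^\top y_s$, for each round and each $i$. Since $\sum_s\mathbb E_sX_s^2\le\sum_sa_s^\top Q_sa_s\le v$, we get $|\Xi|\le2\sqrt{v\Lambda}$. The failure probability is at most $2TKe^{-\Lambda}=\delta$.

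Suppose now that the inputs are adaptive. Cover the ball $\{\|Y\|_F\le\sqrt v\}$ to precision $\sqrt v/(TK\kappa R)$ with at most $(1+2TK\kappa R)^{dK}$ points. For each net point $Y'$, the vector $a_s'=Q_s^{-1}H_sY'x_s$ is known before $y_s$ is drawn. So with probability at least $1-\delta$, (10) holds for $X_s=a_s'^\top y_s$ simultaneously over the net.

For the net point nearest to $Y$ we have $\|a_s-a_s'\|_\infty\le\sqrt v/T$, and hence $\sum_s\mathbb E_sX_s^2\le2v+2v/T\le4v$. Clipping is $1$-Lipschitz, so

$$|\Xi|\le2\sqrt v+4v/b+b\Lambda\le7\sqrt{v\Lambda}. \qquad∎$$

### A.4. Aggregation under a margin

Sums in this subsection run over queried rounds. The argument follows the usual route from second-order bounds to fast rates (Koolen et al., 2016).

**Lemma 2.** *Let $i_t^\circ$ be predictions determined by $W^*$, the earlier rounds and $x_t$, and let $R^\circ=\sum_tg_t(i_t^\circ)$. With probability at least $1-(J+2)\delta$ the following holds. If an expert $e$ agrees with $i_t^\circ$ on all queried rounds, then for all $\epsilon\in[1/T,1]$, Algorithm 3 satisfies*

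$$\sum_tg_t(\hat y_t)\le6R^\circ+2\epsilon T_\epsilon+\frac{33\Lambda_e}\epsilon,\qquad\Lambda_e=\log\frac{J+1}{\pi(e)\delta}.$$

*Proof.* We have $|r_t(e)|\le1$, so the weights stay positive. Their total stays equal to $1$, because $\sum_e\pi_t(e)r_t(e)=0$. Hence, for all $e$ and $\eta$,

$$\prod_t(1+\eta r_t(e))\le(J+1)/\pi(e).$$

Define $r_t$ like $r_t(e)$, with $i_t^\circ$ in place of $i_t(e)$. Since $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, the process

$$\prod_t(1+\eta r_t)^{-1}\exp\big(\eta\mathbb E_tr_t-2\eta^2\mathbb E_tr_t^2\big)$$

is a supermartingale. With probability at least $1-(J+1)\delta$, it stays below $1/\delta$ for every $\eta$ in the grid. If $e$ agrees with $i^\circ$, then

$$\sum_t\mathbb E_tr_t\le\Lambda_e/\eta+2\eta\sum_t\mathbb E_tr_t^2 .$$

Let $\bar g_t=\mathbb E_tg_t(\hat y_t)$ and $\bar R=\sum_t\bar g_t$, so that $\mathbb E_tr_t=\bar g_t-g_t(i_t^\circ)$. The quantity $r_t^2$ is at most the $\pi_t$-probability of a prediction other than $i_t^\circ$. When the margin exceeds $\epsilon$, one of any two distinct predictions has gap above $\epsilon$. Therefore

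$$\sum_t\mathbb E_tr_t^2\le T_\epsilon+(\bar R+R^\circ)/\epsilon .$$

Choosing $\eta\in(\epsilon/8,\epsilon/4]$ from the grid and rearranging gives $\bar R\le3R^\circ+\epsilon T_\epsilon+16\Lambda_e/\epsilon$.

Finally, $e^u\le1+2u$ on $[0,1]$. So Ville's inequality gives $\sum_tg_t(\hat y_t)\le2\bar R+\log(1/\delta)$ with probability at least $1-\delta$. ∎

### A.5. Proofs of Theorems 1 and 2

We first check that Proposition 2 applies to every $\mathsf E_j$. This is immediate for Theorem 1. For Theorem 2, draw all labels in advance. Run $\mathsf E_1$ on the whole sequence, then $\mathsf E_2$ on the points passed to it, and so on. This reproduces Algorithm 1, since no estimator affects an earlier one. Given the runs of $\mathsf E_1,\dots,\mathsf E_{j-1}$, the input of $\mathsf E_j$ is fixed. None of its labels has been read, so they remain independent with their original laws.

In both cases, all estimators are therefore accurate with probability at least $1-2J\delta$. On this event we have three facts.

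- A round that exits in step 2 has zero regret.
- A round that passes all $J$ levels has regret at most $2\tau_J\le2/T$.
- A round queried at level $j$ has margin at most $8\tau_j$, and the prediction of Algorithm 1 has regret at most $4\tau_j$.

The third fact is trivial for $j=1$. For $j>1$, the prediction minimizes estimates of accuracy $\tau_{j-1}$, so its regret is at most $2\tau_{j-1}$. Two of those estimates were within $2\tau_{j-1}$ of the smallest, so two classes have gap at most $4\tau_{j-1}$.

Rounds queried at levels with $\tau_j\le\epsilon/8$ are thus counted by $T_\epsilon$. Consequently,

$$N_T\le T_\epsilon+\sum_{j:\tau_j>\epsilon/8}n(\tau_j),\tag{11}$$

and the predictions of Algorithm 1 have total regret at most

$$2+\epsilon T_\epsilon+\sum_{j:\tau_j>\epsilon/8}4\tau_j\,n(\tau_j).\tag{12}$$

**Proof of Theorem 2.** Substitute Proposition 2, with $\Lambda=\widetilde O(1)$, into (11) and (12), and sum over the levels. ∎

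**Proof of Theorem 1.** The query bound follows from (11), since $\Lambda D=\widetilde O(d^2K^2)$. The unqueried rounds have total regret at most $2$. The regret bound is trivial for $\epsilon<1/T$. For other $\epsilon$, we apply Lemma 2 to three comparators. We use the fact that rounds with $0<g_t(i_t^\circ)\le\epsilon$ have margin at most $\epsilon$, so together they contribute at most $\epsilon T_\epsilon$ to $R^\circ$.

*First family.* The net has at most $(1+2TR\sqrt\psi)^{dK}$ points, so $\Lambda_e=\widetilde O(dK)$. By (3), the point nearest to $W^*$ has $R^\circ\le2$. This gives the term $dK/\epsilon$.

*Second family.* Here $\Lambda_e=\widetilde O(1)$, and $g_t(i_t^\circ)\le2\sqrt\psi\|\Delta_t\|$ by (3). A gap $g>\epsilon$ satisfies $g\le g^2/\epsilon$. Proposition 1 therefore yields $R^\circ\le\epsilon T_\epsilon+8\psi\theta^2/\epsilon$. This gives the term $d\psi/\epsilon$.

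*Third family.* Here $\Lambda_e=\widetilde O(d\sqrt\psi)$, because there are at most $(2TK+1)^{\theta^2\sqrt\psi}$ lists. Consider an ideal Newton learner that knows $W^*$. On a queried round, write $\Delta=(W-W^*)x_t$ and $u_i=H(Wx_t)^\top c_i$ for its current $W$. As long as some $i$ has

$$|u_i^\top\Delta|>\psi^{1/4}\|x_t\|_{M^{-1}},$$

it applies (7) with the smallest such $i$ and $s=\operatorname{sign}(u_i^\top\Delta)$. Each repair changes $\|W-W^*\|_M^2$ by at most

$$-2\psi^{-3/4}\frac{|u_i^\top\Delta|}{\|x_t\|_{M^{-1}}}+\psi^{-3/2}\|u_i\|^2\le-\psi^{-1/2}.$$

So the repairs terminate on every round. On the event of Proposition 1 there are at most $\theta^2\sqrt\psi$ of them in total, and the ideal learner then coincides with an expert of the family.

Once the repairs have stopped, (2) shows that every cost estimate $c_i^\top p(Wx_t)$ has error at most $\psi^{1/4}\|x_t\|_{M^{-1}}+\sigma\lambda\|\Delta_t\|^2$. The gap of the recommendation is at most twice this, and also at most $1$. Hence either

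$$g_t(i_t^\circ)\le4\sigma\lambda\|\Delta_t\|^2\qquad\text{or}\qquad g_t(i_t^\circ)^2\le16\sqrt\psi\min\{1,\|x_t\|^2_{M^{-1}}\}.$$

By Proposition 1 and (8),

$$R^\circ\le\epsilon T_\epsilon+8\sigma\lambda\theta^2+32\sqrt\psi\,d\ell/\epsilon .$$

This gives the term $d(\sqrt\psi/\epsilon+\sigma\lambda)$. A union bound over the events used completes the proof. ∎

## B. Proof of Theorem 3

We do not impose the normalization $\gamma_\ell=B=1$ in this section.

### B.1. Reduction to hidden signs

Let $k=\lfloor\min\{(K-2)/4,\Psi/128\}\rfloor$. Let $m=\min\{k,\lfloor\sqrt{\Psi/128}\rfloor\}$ for part (a), and $m=k$ for part (b). In both parts, $n=m(d-1)$ is of order $D_0$.

Choose disjoint sets $I_+$ and $I_-$ of $k$ classes each, and $m+1$ further disjoint pairs of classes, numbered $0,\dots,m$. Let $\bar c=(\mathbf 1_{I_+}-\mathbf 1_{I_-})/\sqrt{2k}$. Let $h_i$ be the difference of the two basis vectors of pair $i$, divided by $\sqrt2$. These vectors are orthonormal in $E=\mathbf 1^\perp$.

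Let $p^0$ be the equal mixture of three uniform distributions: on $I_+\cup I_-$, on the classes of pairs $1,\dots,m$, and on all classes. Put

$$\Phi_0(z)=\langle p^0,z\rangle+\tfrac12\|\Pi_Ez\|^2 .$$

Fix $i_\pm\in I_\pm$ and set $c_{i_\pm}=\mathbf 1_{I_\mp}$. Every other column $c_i$ is $\mathbf 1_{I_+\cup I_-}$ with its $i$th entry set to zero. This is a valid cost matrix, and $\sigma^2\le2k$.

The points are drawn uniformly from the $n$ vectors $x_{ij}=(s_i,e_j)\in\mathbb R\times\mathbb R^{d-1}$, with $1\le i\le m$ and $1\le j<d$. For uniform $\omega\in\{\pm1\}^{m\times(d-1)}$, we take $W^*=W_\omega=[h_0,w_1,\dots,w_{d-1}]$, and $\mathcal W$ is the convex hull of these matrices. Put $a=\epsilon\sqrt{2/k}$. In Sections B.2 and B.3 we choose the link, the numbers $s_i$ and the columns $w_j$ so that

$$p(W_\omega x_{ij})=p^0+s_ih_0+a\,\omega_{ij}\bar c+w_{ij},\qquad w_{ij}\in\operatorname{span}(h_1,\dots,h_m),\quad m\|w_{ij}\|^2=O(\epsilon^2).\tag{13}$$

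Assume (13) for now. At $x_{ij}$, the expected cost of $i_-$ minus that of $i_+$ is $2\epsilon\,\omega_{ij}$. Any other class costs more than one of these two by at least the probability of $i_+$ or of $i_-$, and for small $\epsilon$ both probabilities exceed $2\epsilon$. So the margin is $2\epsilon$, and the optimal prediction determines $\omega_{ij}$.

Compare (13) with the reference law $p^0+s_ih_0$, which does not depend on $\omega$. Their Kullback–Leibler divergence is at most their chi-square divergence, which is at most

$$6ka^2+6m\|w_{ij}\|^2\le c_0\epsilon^2$$

for an absolute constant $c_0$.

Let $\mathcal H_t$ consist of the learner's random seed and its observations before round $t$. The mutual information $I(\omega;\mathcal H_t)$ is at most the average divergence of the law of $\mathcal H_t$ from its law under reference labels. Independence of the signs and the chain rule give

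$$\sum_{i,j}I(\omega_{ij};\mathcal H_t)\le I(\omega;\mathcal H_t)\le c_0\epsilon^2\,\mathbb EN_{t-1}.$$

By the inequalities of Fano and Pinsker, any guess of $\omega_{ij}$ from $\mathcal H_t$ errs with probability at least $\frac12-\sqrt{I(\omega_{ij};\mathcal H_t)/2}$. Average this over the independent point $x_t$, using Jensen's inequality. If $\mathbb EN_{t-1}\le n^*:=n/(8c_0\epsilon^2)$, then round $t$ is mispredicted with probability at least $1/4$, and its expected regret is at least $\epsilon/2$.

This condition holds for all $t\le n^*+1$, which gives $\mathbb ER_T\ge\frac\epsilon2\min\{T,n^*\}$. If $\mathbb EN_T\le n^*$, it holds for all $t$, which gives $\mathbb ER_T\ge\epsilon T/2$. These are the two claims of the theorem.

It remains to arrange (13). In both constructions, $B,R\le2$ for small $\epsilon$.

### B.2. The link for part (a)

Let $\kappa_0=\sqrt{\Psi/(128k)}\ge1$ and $s_i=i/(4Km)$. Choose $C^\infty$ functions $\varphi_i:\mathbb R\to[0,1]$ with disjoint supports and $\varphi_i(s_i)=1$, and set

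$$\Phi(z)=\Phi_0(z)+\frac{\kappa_0}2\sum_{i=1}^m\varphi_i(h_0^\top z)\,\big((\bar c+h_i)^\top z\big)^2 .$$

The entries of $\nabla\Phi$ sum to one. On the segment $\{sh_0:0\le s\le1/(4K)\}$ they are positive, and the Hessian there is

$$\Pi_E+\kappa_0\sum_i\varphi_i(s)(\bar c+h_i)(\bar c+h_i)^\top .$$

Its eigenvalues on $E$ lie in $[1,3\kappa_0]$. By continuity, the segment has a compact convex neighborhood $S$ in $E$ on which $\nabla\Phi$ is positive and the eigenvalues lie in $[1/2,4\kappa_0]$. Thus $\psi\le2k\cdot64\kappa_0^2=\Psi$ and $\lambda<\infty$. Neither $\Phi$ nor $S$ depends on $\epsilon$.

Take $w_j=(a/\kappa_0)\sum_i\omega_{ij}h_i$. For small $\epsilon$, all scores $s_ih_0+w_j$ lie in $S$. Since $\varphi_i'(s_i)=0$, differentiation gives (13) with $w_{ij}=w_j+a\,\omega_{ij}h_i$. As $m\le k$ and $m^2\le k\kappa_0^2$,

$$m\|w_{ij}\|^2\le2a^2(m^2/\kappa_0^2+m)\le8\epsilon^2 .$$

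### B.3. The link for part (b)

By a volume argument, the unit ball of $\operatorname{span}(h_1,\dots,h_k)$ contains $2^k$ points at mutual distance at least $1/2$. Index them as $v_\nu$, for $\nu\in\{\pm1\}^k$.

Fix a $C^\infty$ function $\varphi_0$ with $\varphi_0(0)=1$ that vanishes on $[1/25,\infty)$, and let $\varphi(z)=(\bar c^\top z)\,\varphi_0(\|\Pi_Ez\|^2)$. Then $\nabla\varphi(0)=\bar c$. The second and third derivatives of $\varphi$ have operator norms bounded by an absolute constant $c_1$. With $\rho=2c_1a$, set

$$\Phi(z)=\Phi_0(z)+\frac{\rho^2}{2c_1}\sum_{i=1}^k\sum_{\nu}\nu_i\,\varphi\big(z/\rho-ih_0-v_\nu\big).$$

The summands have disjoint supports, and none of the supports contains the origin. So the Hessian has eigenvalues in $[1/2,3/2]$ on $E$, and $\psi\le18k\le\Psi$. Also $L=O(1/\rho)$, so $\sigma\lambda=O(k/\epsilon)$.

Let $S$ be the ball of radius $1/(5K)$ about the origin in $E$. The gradient is a probability vector on $S$, because it is $\frac32$-Lipschitz and $\nabla\Phi(0)=p^0$ has entries at least $1/(3K)$.

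Take $s_i=\rho i$ and $w_j=\rho v_\nu$, where $\nu$ is the $j$th column of $\omega$. For small $\epsilon$, all scores lie in $S$. The score $W_\omega x_{ij}$ is the center of the summand $(i,\nu)$. So (13) holds with $w_{ij}=w_j$, and $m\|w_{ij}\|^2\le k\rho^2=8c_1^2\epsilon^2$. ∎
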